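\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{question}{Question}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dual}{\mathrm{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cls}{cls}
\DeclareMathOperator{\sgn}{sgn}

\title[Pruning the Whitney Candidates]{Pruning the Whitney Candidates for the Algebraic Boundary of a Dual Convex Body Is EXPTIME-Complete}
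\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Algebraic boundary, Dual convex body, Whitney stratification, Horn formula, Lower bound}
\subjclass[2020]{14P10, 52A20, 14Q20, 68Q17}

\begin{document}

\begin{abstract}
Dai, Li, Yang and Zhi showed that the Whitney~(a) stratification of the algebraic boundary of a convex body supplies candidates for all components of the algebraic boundary of the dual body. We prove that deciding which candidates really occur, given the equation of the algebraic boundary, is EXPTIME-complete when the dimension is part of the input. This gives an unconditional superpolynomial lower bound. It holds even if the degree is fixed, the equation determines the body, and the candidate is a single point where condition~(a) fails. The proof constructs irreducible hypersurfaces of degree $90$ whose convex bodies correspond to the models of a prescribed Horn formula. It also shows that recognizing algebraic boundaries of convex bodies is EXPTIME-complete.
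\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte(K)$, and let $K^\dual$ be its dual. The Zariski closure $\partial_aK\subset\CC^n$ of $\partial K$ is a hypersurface, called the algebraic boundary. The hypersurface $\partial_aK^\dual$ describes how the minimum of a linear function on $K$ depends on the function, so one would like to obtain it from $\partial_aK$.

Ranestad and Sturmfels \cite{RS} used projective duality to describe the algebraic boundary of the convex hull of a variety. Sinn \cite[Corollary 3.9]{Sinn} showed that every irreducible component of $\partial_aK^\dual$ is the dual $Z^*$ of a variety $Z$ in which extreme points of $K$ are dense. Under a smoothness assumption, he located these varieties in the iterated singular loci of $\partial_aK$ \cite[Theorem 3.16]{Sinn}. Dai, Li, Yang and Zhi \cite[Theorem 4.2]{DLYZ} treated the general case. They proved that $Z$ is always an irreducible component of a member of the filtration
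\[
F_0=\partial_aK,\quad F_1=\Sing(F_0),\quad F_i=\Sing(F_{i-1})\cup\bigcup_{j\le i-2}S\big(F_j\setminus F_{j+1},\Reg(F_{i-1})\big),
\]
where $S(\cdot,\cdot)$ denotes the locus where Whitney's condition~(a) fails. We call the components of the $F_i$ \emph{candidates}. A candidate $Z$ \emph{contributes} to $K$ if $Z^*$ is a component of $\partial_aK^\dual$. The candidates depend only on the hypersurface, but whether they contribute may depend on the body.

\begin{example}\label{ex:plane}
Let $X=\VV\big((x^4+y^4-3)(x^2+y^2-2)\big)$. The circle meets the quartic in eight real points, and it cuts four caps from the rounded square $x^4+y^4\le3$. Removing any nonempty set of caps leaves a convex body with algebraic boundary $X$. The two singular points at the ends of a cap contribute exactly when that cap is removed.
\end{example}

Write $\cK(X)$ for the set of convex bodies with algebraic boundary $X$. The best list that can be read off from $X$ consists of the candidates that contribute to at least one $K\in\cK(X)$ with $0\in\inte(K)$. This suggests the following question.

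\begin{question}
Can the Whitney~(a) list be reduced to this best list by a further test of a similar kind, or by any efficient test?
\end{question}

We consider two decision problems. Polynomials have rational coefficients and are given in dense form, $f$ is nonconstant and squarefree, and the number of variables is part of the input.
\begin{itemize}
\item \textsc{Pruning}. Given $f$ and $g\ne0$, is there $K\in\cK(\VV(f))$ with $0\in\inte(K)$ such that $\VV(g)$ and $\partial_aK^\dual$ share an irreducible component? (To test a candidate whose dual is a hypersurface, let $g$ be the equation of that dual.)
\item \textsc{Boundary}. Given $f$, is $\cK(\VV(f))$ nonempty?
\end{itemize}
Our main result determines their complexity.

\begin{theorem}[Theorems \ref{thm:hard} and \ref{thm:alg}]\label{thm:A}
\textsc{Pruning} and \textsc{Boundary} are {\upshape EXPTIME}-complete. \textsc{Boundary} remains hard for absolutely irreducible $f$ of degree $90$. \textsc{Pruning} remains hard for inputs with the following properties:
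\begin{enumerate}[\upshape(i)]
\item $X=\VV(f)$ has degree $98$ and three irreducible components;
\item $\cK(X)$ consists of exactly one body $K$, and $0\in\inte(K)$;
\item $\VV(g)$ is the hyperplane dual to a rational point, which is an isolated point of $F_2$ and is not a component of any iterated singular locus of $X$.
\end{enumerate}
\end{theorem}

The points in (iii) are candidates of the kind that \cite{DLYZ} adds to Sinn's list. It follows, without any unproved hypothesis, that for some $c>0$ no deterministic algorithm tests them in time $O(2^{N^c})$, where $N$ is the input size. Moreover, Whitney's conditions at a point of a given stratum are expressed by short sentences over $\RR$ with a bounded number of quantifier blocks. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no such sentence that can be written down in polynomial time selects the contributing candidates (Corollary~\ref{cor:time}).

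Theorem~\ref{thm:A} rests on a construction in which the convex bodies bounded by a hypersurface are prescribed. A Horn formula given by circuits (Definition~\ref{def:horn}) may have exponentially many variables and clauses.

\begin{theorem}[Theorem \ref{thm:univ}]\label{thm:B}
From a Horn formula given by circuits, one can compute in polynomial time an absolutely irreducible polynomial $f$ of degree $90$ such that $\cK(\VV(f))$, ordered by inclusion, is isomorphic to the set of models of the formula.
\end{theorem}

The construction starts from the $m$-dimensional version of Example~\ref{ex:plane}, which has $2^m$ caps. A cap is a Boolean variable, and it is true if the cap is kept. We multiply three copies of this picture and perturb the boundary so that it has small nonconvex spots, which we call dents. A dent lies on the boundary of the body precisely when a certain clause is violated. Polynomials of bounded degree suffice to place exponentially many dents.

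Hardness results are known for several related questions. Convexity of quartic polynomials is NP-hard \cite{AOPT}, hyperbolicity of cubics is co-NP-hard \cite{Sau}, and a number of problems of convex geometry are complete for the existential or universal theory of the reals \cite{SS}. Reif \cite{Reif} encoded exponentially long computations in the connectivity of a semi-algebraic set, and our construction owes its general plan to that idea. All of these problems lie in PSPACE \cite{Canny,Ren}, so their intractability is conditional. We know of no earlier completeness result for \textsc{Pruning} or \textsc{Boundary}. The passage from computations to Horn formulas and its succinct form are standard \cite{JL,PY}.

Our lower bounds concern growing dimension. They also depend on the input being the equation of $\partial_aK$, as it is for the stratification in \cite{DLYZ}, and not a list of inequalities for $K$. We have not tried to minimize the degrees $90$ and $98$.

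\subsection*{Structure of the paper}
Section~\ref{sec:prelim} collects facts on convex bodies and Horn formulas. Section~\ref{sec:sheets} classifies the convex bodies bounded by six dented hypersurfaces. In Section~\ref{sec:main} we make these the real locus of one irreducible hypersurface and prove the lower bounds. Section~\ref{sec:alg} gives an exponential-time algorithm. Section~\ref{sec:ex} contains two examples.

\section{Convex Bodies and Horn Formulas}\label{sec:prelim}

This section fixes notation and prepares the combinatorial input of the construction.

\subsection{Vertices, Cells and Local Convexity}

\begin{definition}
A \emph{convex body} is a compact convex set $K\subset\RR^n$ with nonempty interior. If $0\in\inte(K)$, its \emph{dual} is $K^\dual=\{l\mid \langle l,x\rangle\ge-1\text{ for all }x\in K\}$. A point $p\in K$ is a \emph{vertex} if its \emph{normal cone} $\{l\mid\langle l,x-p\rangle\ge0\text{ for all }x\in K\}$ has dimension $n$.
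\end{definition}

\begin{proposition}[{\cite[Corollaries 2.8 and 3.9]{Sinn}}]\label{prop:sinn}
Let $K$ be a semi-algebraic convex body. Every irreducible component of $\partial_aK$ has codimension one. If $0\in\inte(K)$ and $p\in\RR^n\setminus\{0\}$, the hyperplane $p^*=\{l\mid\langle l,p\rangle=-1\}$ is a component of $\partial_aK^\dual$ if and only if $p$ is a vertex of $K$.
\end{proposition}

The \emph{cells} of a closed nowhere dense set $\Sigma\subset\RR^n$ are the connected components of its complement. Let $K$ be a convex body with $\partial K\subset\Sigma$. Each cell lies in $K$ or misses $K$, so $K$ is the closure of a union of cells. In particular, if $\Sigma=X(\RR)$ for a hypersurface $X$, then $K$ is semi-algebraic. If $X$ is also irreducible, then $\partial_aK=X$.

\begin{lemma}\label{lem:local}
Let $K$ be a convex body, and let $\phi,\phi'$ be smooth functions vanishing at $x$.
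\begin{enumerate}[\upshape(i)]
\item If $\nabla\phi(x)\ne0$ and $K=\{\phi\le0\}$ near $x$, then $\nabla^2\phi(x)$ is positive semidefinite on $\nabla\phi(x)^\perp$.
\item If $\nabla\phi(x)$ and $\nabla\phi'(x)$ are independent, and near $x$ the body $K$ contains three of the four quadrants $\{\pm\phi>0,\ \pm\phi'>0\}$, then $x\in\inte(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a curve $c$ in $\{\phi=0\}$ with $c(0)=x$ and $c'(0)=\xi$. The tangent hyperplane supports $K$, so $\nabla^2\phi(\xi,\xi)=-\langle\nabla\phi,c''(0)\rangle\ge0$. In (ii), two of the three quadrants are opposite, so no hyperplane supports $K$ at $x$.
\end{proof}

In the other direction we use the Tietze--Nakajima theorem \cite{Tie}: a closed connected subset of $\RR^n$ is convex if each of its points has a neighbourhood that meets it in a convex set.

\subsection{Horn Formulas and Rule Systems}

We write $e$ for the all-ones vector of any length.

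\begin{definition}\label{def:horn}
A \emph{Horn formula} on $Y=\{\pm1\}^r$ consists of two sets $I,J\subset Y^3$, each given by a Boolean circuit that decides membership. A \emph{model} is a set $T\subset Y$ such that $e\in T$, $J\cap T^3=\varnothing$, and $y''\in T$ whenever $(y,y',y'')\in I$ and $y,y'\in T$.
\end{definition}

The next lemma is the usual tableau argument \cite{JL,PY}, with extra clauses that make the model unique.

\begin{lemma}\label{lem:tableau}
Let $\mathcal L\in\mathrm{EXPTIME}$. From a word $\omega$ one can compute in polynomial time a Horn formula with exactly one model $T$, and elements $y_+,y_-\in Y$, such that
\[
\omega\in\mathcal L\iff y_+\in T\iff y_-\notin T.
\]
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine for $\mathcal L$ that halts within $t_0=2^{|\omega|^{O(1)}}$ steps and then stays still, showing an accepting or a rejecting symbol at position $0$. Run it on a sufficiently long cyclic tape of exponential length. The entries $\sigma(t,j)$ of its tableau lie in a fixed alphabet and obey a fixed rule
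$\sigma(t+1,j)=\Delta(\sigma(t,j-1),\sigma(t,j),\sigma(t,j+1))$.

For $0\le t\le t_0$ and all letters $\sigma,\sigma'$, encode the \emph{atoms} $[t,j,\sigma]$ and $[t,j,\sigma,\sigma']$ in binary as elements of $Y\setminus\{e\}$. The first asserts that $\sigma(t,j)=\sigma$. The second asserts that $\sigma(t,j-1)=\sigma$ and $\sigma(t,j)=\sigma'$. Let $I$ consist of the implications
\begin{align*}
e,\ e&\Rightarrow[0,j,\sigma(0,j)],\\
[t,j-1,\sigma],\ [t,j,\sigma']&\Rightarrow[t,j,\sigma,\sigma'],\\
[t,j,\sigma,\sigma'],\ [t,j+1,\sigma'']&\Rightarrow[t+1,j,\Delta(\sigma,\sigma',\sigma'')]\qquad(t<t_0).
\end{align*}
A triple belongs to $J$ if it contains a string that is neither $e$ nor an atom, or if it contains two distinct atoms of the same kind with the same $t$ and $j$. The true atoms together with $e$ form a model. Every model contains them, by induction on $t$, and $J$ excludes everything else. Let $y_+$ and $y_-$ be the atoms that assert acceptance and rejection at time $t_0$.
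\end{proof}

For the geometric construction we replace circuits by quadratic equations.

\begin{definition}
Let $m\ge3$ and $E=\{\pm1\}^m$. A \emph{rule system} consists of four sets $R_0,\dots,R_3\subset E^3$, each given as the common zero set in $E^3$ of a list of integer polynomials of degree at most $2$. A \emph{model} is a triple $M=(M_1,M_2,M_3)$ of subsets of $E$ such that, for $i=1,2,3$:
\begin{enumerate}
\item[\upshape(M1)] $e\in M_i$;
\item[\upshape(M2)] if $(v^1,v^2,v^3)\in R_i$ and $v^j\in M_j$ for both $j\ne i$, then $v^i\in M_i$;
\item[\upshape(M3)] $R_0\cap(M_1\times M_2\times M_3)=\varnothing$.
\end{enumerate}
The \emph{size} $B$ is the maximum of $m$, the number of polynomials, and the absolute values of their coefficients.
\end{definition}

\begin{lemma}\label{lem:rules}
From a Horn formula one can compute in polynomial time a rule system of polynomial size, with $m=r+s$ for some $s$, whose models are given by $M_1=M_2=M_3=T\times\{\pm1\}^s$, where $T$ runs through the models of the formula.
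\end{lemma}

\begin{proof}
Add all triples $(e,y,y)$ to $I$. This does not change the models. We may assume that each circuit consists of $s\ge2$ NAND gates. Record the gate values as a vector $z\in\{\pm1\}^s$. For the circuit of $I$, choose the sign convention at each gate so that the input $(e,e,e)$ gives $z=e$. The statement that $z$ records an accepting computation on $(y,y',y'')$ is a system of equations of degree at most $2$ with bounded integer coefficients.

Write $v^i=(y^i,z^i)$, with indices modulo $3$. For $i=1,2,3$, let $R_i$ say that $z^{i+1}$ records an accepting computation of the circuit of $I$ on $(y^{i+1},y^{i+2},y^i)$. Let $R_0$ say that $z^1$ records an accepting computation of the circuit of $J$ on $(y^1,y^2,y^3)$. Every model $T$ then gives a model of the stated form.

Conversely, let $M$ be a model. Taking $v^{i+1}=v^{i+2}=e$ in (M2) gives $\{e\}\times\{\pm1\}^s\subset M_i$ for every $i$. If $v^{i+2}=(y,z)\in M_{i+2}$, take $v^{i+1}=(e,z')$, where $z'$ records the computation on $(e,y,y)$. This gives $\{y\}\times\{\pm1\}^s\subset M_i$. Going around the three indices, we find that all $M_i$ equal $T\times\{\pm1\}^s$ for one set $T$. Every record is now available, so (M2) and (M3) say that $T$ is a model.
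\end{proof}

\section{Convex Bodies Bounded by Six Sheets}\label{sec:sheets}

In this section we fix a rule system and state conditions under which six smooth hypersurfaces encode it. The conditions are met in Section~\ref{sec:main}.

\subsection{A Sphere and a Quartic}

Put $\eps=10^{-3}$, $\delta=1/(100m)$ and $\beta=m(1+2\delta)^4-m$, so that $0.08<\beta<0.09$. For $y\in\RR^m$ let
\[
a(y)=\sum_j y_j^4-m-\beta,\qquad b(y)=\sum_j y_j^2-m.
\]
Both functions are convex, and
\begin{equation}\label{eq:id}
\sum_j(y_j^2-1)^2=a-2b+\beta .
\end{equation}

\begin{lemma}\label{lem:ab}
Let $y\in\RR^m$.
\begin{enumerate}[\upshape(i)]
\item If $a\le\eps$ and $b\ge-\eps$, then $y_j^2\ge1/2$ for all $j$.
\item If $a\le\eps$ or $b\le\eps$, then $|y|^2<m+1$.
\item Let $s,t\in\RR$, where $s=0$ unless $|a|\le\eps$, and $t=0$ unless $|b|\le\eps$. Then $|s|+|t|\le5\,|s\nabla a+t\nabla b|$.
\end{enumerate}
\end{lemma}

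\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:id}. For (iii), note that $|a|\le\eps$ implies $|\nabla a|\ge1$, and likewise for $b$. So we may assume $|a|,|b|\le\eps$. With $\mu=|y|^2/m\le1.001$ we have $\sum(y_j^2-\mu)^2=a-2b+\beta-b^2/m\ge1/16$. Put $\nu=|s\nabla a+t\nabla b|$. By (i),
\[
\nu^2\ge\tfrac12\sum_j(4sy_j^2+2t)^2=8s^2\sum_j(y_j^2-\mu)^2+\tfrac m2(4s\mu+2t)^2\ge\tfrac12s^2+(4s\mu+2t)^2 .
\]
Hence $|s|\le\sqrt2\,\nu$ and $|t|\le(\tfrac12+2\sqrt2\,\mu)\nu$.
\end{proof}

We call the cells of $\{ab=0\}\subset\RR^m$ \emph{chambers}. In any arrangement of smooth hypersurfaces, we call two cells \emph{adjacent} if they lie on the two sides of a point that belongs to exactly one hypersurface.

\begin{lemma}\label{lem:chambers}
The chambers are the sets
\[
C_0=\{a<0,\ b<0\},\qquad C_*=\{b<0<a\},\qquad C_\infty=\{a>0,\ b>0\},
\]
and the \emph{caps} $C_v=\{a<0<b,\ \sgn y=v\}$ for $v\in E$. Each of $C_0,C_\infty$ is adjacent to $C_*$ and to every cap, and there are no other adjacencies. For every $v$, the chambers $C_0,C_v,C_*,C_\infty$ are the four quadrants at some point of $\{a=b=0\}$.
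\end{lemma}

\begin{proof}
Each of $a,b$ changes sign once along every ray from the origin. Hence $C_0$ and $C_\infty$ are connected. Under radial projection, the components of $\{a<0<b\}$ and $\{b<0<a\}$ correspond to those of $\{a<0\}$ and $\{a>0\}$ on the sphere $\{b=0\}$.

The map $y\mapsto(y_j^2)_j$ identifies the part of this sphere in a closed orthant with a simplex of dimension $m-1\ge2$. By \eqref{eq:id}, the set $\{a\le0\}$ becomes the ball of radius $\sqrt\beta$ about $e$, which lies in the interior of the simplex. Thus each orthant contains one cap. The complement of the ball is connected and contains the boundary of the simplex, so $C_*$ is connected. The other assertions follow from the signs of $a,b$ and from Lemma~\ref{lem:ab}(iii).
\end{proof}

\subsection{Dented Sheets}

Let $n=3m$, and write $x\in\RR^n$ in blocks $x=(x^1,x^2,x^3)$. For $i=1,2,3$ put
\[
P_i(x)=b(x^i),\qquad P_{i+3}(x)=a(x^i).
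\]
Let $\Lambda_i$ and $\Lambda_{i+3}$ be the linear maps that multiply block $i$ by $1$ and by $1+2\delta$ respectively, and multiply the other two blocks by $1+\delta$. Let $q_i$ be the point with $e$ in block $i$ and $0$ in the other blocks. The positions of the dents are
\[
D_i=\Lambda_iR_i\cup\{q_i\},\qquad D_{i+3}=\Lambda_{i+3}R_0 .
\]
For $v\in E$ we have the following values.
\[
\begin{array}{c|cccc}
y&0&v&(1+\delta)v&(1+2\delta)v\\\hline
a&\le-3&\le-0.08&\le-0.04&0\\
b&\le-3&0&\ge0.02&\ge0.04
\end{array}
\]
Let $U_q$ be the open ball of radius $\rho=10^{-4}/m$ about $q$. The gradients of $a$ and $b$ have norm at most $32\sqrt m$ on $[-2,2]^m$. Hence, for $q\in D_k$,
\begin{equation}\label{eq:near}
P_k(q)=0,\qquad\text{and}\qquad |P_l|\ge0.01\ \text{ on }U_q\ \text{ for all }l\ne k .
\end{equation}
The nonzero coordinates of $q$ also keep their signs on $U_q$. Finally, let $\Omega=\{|x|^2\le4m\}$.

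\begin{definition}\label{def:realize}
Smooth functions $\phi_1,\dots,\phi_6$ on $\RR^n$ \emph{realize} the rule system if the following hold for every $k$:
\begin{enumerate}
\item[\upshape(D1)] $|\phi_k-P_k|\le\eps$ and $|\nabla\phi_k-\nabla P_k|\le\eps$ on $\RR^n$;
\item[\upshape(D2)] $\nabla^2\phi_k$ is positive definite on $\Omega\setminus\bigcup_{q\in D_k}U_q$;
\item[\upshape(D3)] for every $q\in D_k$ there are $q'\in U_q$ and $\xi\perp\nabla\phi_k(q')$ with $\phi_k(q')=0$ and $\nabla^2\phi_k(q')(\xi,\xi)<0$.
\end{enumerate}
The sets $\{\phi_k=0\}$ are the \emph{sheets}, and $\Sigma$ is their union.
\end{definition}

Fix such functions. By \eqref{eq:near}, if $q\in D_k$ and $l\ne k$, then $\phi_l$ has the sign of $P_l(q)$ throughout $U_q$.

\begin{lemma}\label{lem:isotopy}
At every point, the gradients of the vanishing $\phi_k$ are independent. There is a diffeomorphism $\Theta$ of $\RR^n$ with $\sgn(\phi_k\circ\Theta)=\sgn P_k$ for all $k$. It preserves the sign vector $\sgn x^i$ wherever $P_{i+3}\le0\le P_i$.
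\end{lemma}

\begin{proof}
Put $\phi_k^s=P_k+s(\phi_k-P_k)$ for $s\in[0,1]$. Fix $(x,s)$, and let $k$ range over the indices with $\phi_k^s(x)=0$. For these, $|P_k(x)|\le\eps$. Lemma~\ref{lem:ab}(iii), applied in each block, gives $\sum|t_k|\le9\,|\sum t_k\nabla P_k|$. By (D1), $\sum|t_k|\le10\,|\sum t_k\nabla\phi_k^s|$. So the gradients are independent, and the least-norm solution $\xi$ of
\[
\langle\nabla\phi_k^s,\xi\rangle=P_k-\phi_k
\]
has norm at most $10\sqrt6\,\eps$. This solution is smooth and has norm below $1$ on a neighbourhood of $(x,s)$ on which the remaining $\phi_l^s$ have no zeros.

A partition of unity now yields a bounded time-dependent vector field $\xi$ such that $\partial_s+\xi$ is tangent to every hypersurface $\{(x,s)\mid\phi_k^s(x)=0\}$. Its flow exists up to time $1$ and preserves the signs of the $\phi_k^s$. Let $\Theta$ be the time-one map. Along a trajectory with $\phi^s_{i+3}\le0\le\phi^s_i$, no coordinate of $x^i$ vanishes, by Lemma~\ref{lem:ab}(i).
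\end{proof}

The cells of $\Sigma$ are therefore labelled by triples of chambers. Two cells are adjacent exactly when their labels differ in one position, by adjacent chambers. For any triple $M$ of subsets of $E$, let $K_M$ be the closure of the union of the cells whose $i$-th label lies in $\{C_0\}\cup\{C_v\mid v\in M_i\}$ for every $i$. This set is connected, and by Lemma~\ref{lem:isotopy},
\begin{equation}\label{eq:KM}
K_M=\bigcap_{i=1}^3\big\{x\ \big|\ \phi_{i+3}(x)\le0,\ \text{ and }\ \phi_i(x)\le0\text{ or }\sgn x^i\in M_i\big\}.
\end{equation}
We have $0\in\inte(K_M)$, and $K_M\subset\Omega$ by Lemma~\ref{lem:ab}(ii). Also, $K_M\subset K_{M'}$ if and only if $M_i\subset M'_i$ for all $i$.

\begin{proposition}\label{prop:class}
The convex bodies with boundary in $\Sigma$ are exactly the sets $K_M$, where $M$ is a model of the rule system.
\end{proposition}

\begin{proof}
\emph{Step 1: models give convex bodies.}
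Let $M$ be a model and $x\in K_M$. Call an index $k$ \emph{active} if $\phi_k(x)=0$ and either $k\ge4$, or $k\le3$ and $\sgn x^k\notin M_k$. By Lemma~\ref{lem:ab}(i), the vector $\sgn x^i$ is constant near $x$ whenever $\phi_i(x)\ge0$. So near $x$, the set $K_M$ is defined by the inequalities $\phi_k\le0$ for active $k$.

Suppose that $k$ is active and $x\in U_q$ for some $q\in D_k$. There are three cases.
\begin{itemize}
\item If $k=i\le3$ and $q=q_i$, then $\sgn x^i=e\in M_i$ by (M1). So $k$ is not active.
\item If $k=i\le3$ and $q=\Lambda_iv$ with $v\in R_i$, then $\phi_j(x)>0$ for both blocks $j\ne i$. Since $x\in K_M$, this forces $v^j\in M_j$. By (M2), $\sgn x^i=v^i\in M_i$. So again $k$ is not active.
\item If $k\ge4$ and $q=\Lambda_kv$ with $v\in R_0$, then $\phi_1,\phi_2,\phi_3$ are positive at $x$. So $v\in M_1\times M_2\times M_3$, which violates (M3).
\end{itemize}
All three are impossible. By (D2), the active functions are convex near $x$. The Tietze--Nakajima theorem shows that $K_M$ is convex.

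\emph{Step 2: the cells of a convex body form a product.}
Let $K$ be a convex body with $\partial K\subset\Sigma$, and let $\cC$ be the set of labels of its cells. The points on two or more sheets form a finite union of closed submanifolds of codimension $2$, which cannot disconnect $\inte(K)$. So any two labels $c,c'\in\cC$ are joined by a path of adjacent labels in $\cC$.

Two consecutive steps in different positions pass through three of the four quadrants at a crossing of two sheets. By Lemma~\ref{lem:local}(ii), the steps can be interchanged without leaving $\cC$. Move all steps in position $i$ to the front. We see that replacing the $i$-th entry of $c$ by that of $c'$ gives an element of $\cC$. Hence $\cC=\cC_1\times\cC_2\times\cC_3$, and each $\cC_i$ is connected under adjacency. Since $\Theta^{-1}(K)$ is compact, $C_\infty\notin\cC_i$.

\emph{Step 3: each $\cC_i$ contains $C_0$.}
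Otherwise, by Lemma~\ref{lem:chambers}, $\cC_i$ consists of a single chamber, which is a cap or $C_*$. Choose $x\in K$ at which $\phi_i$ and $\phi_{i+3}$ vanish and the other four functions do not. Then $x\in\Omega$ by Lemma~\ref{lem:ab}(ii). As $x$ lies on two sheets, it lies in no ball $U_q$. So both Hessians are positive definite near $x$. Near $x$, the body $K$ is one closed quadrant, on which $\phi_k\ge0$ for some $k\in\{i,i+3\}$. At suitable nearby points of the $k$-th sheet, $K$ is therefore locally $\{-\phi_k\le0\}$. This contradicts Lemma~\ref{lem:local}(i).

\emph{Step 4: the dents enforce the rules.}
By (D3) and Lemma~\ref{lem:local}(i),
\begin{equation}\label{eq:nodent}
K\cap U_q\ne\{\phi_k\le0\}\cap U_q\qquad\text{for all }q\in D_k .
\end{equation}
For $q=q_i$, this and Step 3 give $C_e\in\cC_i$. If $C_*$ were also in $\cC_i$, then Lemmas~\ref{lem:chambers} and~\ref{lem:local}(ii) would give $C_\infty\in\cC_i$. So $K=K_M$ for a triple $M$ that satisfies (M1). If some $v\in R_i$ violated (M2), then by \eqref{eq:KM}, condition \eqref{eq:nodent} would fail for $k=i$ and $q=\Lambda_iv$. If some $v\in R_0$ violated (M3), it would fail for $k=4$ and $q=\Lambda_4v$. Hence $M$ is a model.
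\end{proof}

\section{Algebraic Boundaries with Prescribed Convex Bodies}\label{sec:main}

We first realize a rule system of size $B$ by rational functions. We then join their zero sets into one irreducible hypersurface.

Write $\alpha\lesssim\alpha'$ if $\alpha\le B^c\alpha'$ for an absolute constant $c$. Three parameters $\kappa,\eta,\theta$ will be chosen in this order, each of the form $B^{-c}$ with $c$ a sufficiently large absolute integer. The exponents hidden in $\lesssim$ may depend on the choices already made, but not on later ones. We often use the following consequence of the quotient rule.

\begin{itemize}
\item[$(*)$] Let $A,W$ be polynomials on $\RR^n$ of bounded degree, with coefficients $\lesssim1$ in absolute value and with $W\gtrsim(1+|x|)^{\deg W}$. Then $A/W$ and its derivatives of order at most $3$ have norm $\lesssim(1+|x|)^{\deg A-\deg W}$.
\end{itemize}

\begin{lemma}\label{lem:dents}
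In time $B^{O(1)}$ one can compute $\eta=B^{-O(1)}$ and polynomials $A_k,W_k\in\QQ[x]$ for $k=1,\dots,6$, with coefficients $\lesssim1$ in absolute value, such that:
\begin{enumerate}[\upshape(i)]
\item $\deg W_k\in\{6,8\}$ and $W_k\gtrsim(1+|x|)^{\deg W_k}$ on $\RR^n$;
\item $\deg A_k=10$, and the leading form of $A_k$ is positive at $w=(e,2e,2e)$;
\item any smooth functions $\phi_k$ with $\|\phi_k-A_k/W_k\|_{C^2(\RR^n)}\le\eta^2$ realize the rule system.
\end{enumerate}
\end{lemma}

\begin{proof}
If one of the sets $R=R_j$ is defined by the polynomials $r_\mu$, put
\[
h_R(y)=\sum_{\nu=1}^n(y_\nu^2-1)^2+\sum_\mu r_\mu(y)^2 .
\]
For $i=1,2,3$ define
\[
h_i(x)=|x-q_i|^2\,h_{R_i}(\Lambda_i^{-1}x),\qquad h_{i+3}(x)=h_{R_0}(\Lambda_{i+3}^{-1}x).
\]
Then $h_k\ge0$, and its real zero set is $D_k$. We have $\nabla^2h_R\succeq8\,\Id$ on $R$ and $h_R(q_i)\ge2m$, and the other points of $D_i$ are at distance at least $1$ from $q_i$. Hence $\nabla^2h_k\succeq\Id$ on $D_k$. We claim that
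\begin{equation}\label{eq:hlow}
h_k(x)\gtrsim(1+|x|)^{\deg h_k}\qquad\text{for }x\notin\textstyle\bigcup_{q\in D_k}U_q .
\end{equation}
Let $y=\Lambda_k^{-1}x$, and let $v\in E^3$ be nearest to $y$. Then $h_R(y)\ge|y-v|^2$. There is $\rho'\gtrsim1$ with $\rho'\le\rho/2$ such that $|y-v|<\rho'$ implies $|r_\mu(y)-r_\mu(v)|\le1/2$ for all $\mu$. In that case $|x-\Lambda_kv|<\rho$, so $v\notin R$. Then some $r_\mu(v)$ is a nonzero integer, and $h_R(y)\ge1/4$. Thus $h_R(y)\gtrsim1$ in all cases. We also have $h_R(y)\ge(|y|^2-n)^2/n$, and $|x-q_k|\ge\rho$ if $k\le3$. This proves \eqref{eq:hlow}.

Now set
\[
H_k=-\frac{2000\,m^2}{16m+|x|^2}+\frac{\kappa^3}{\kappa^2+h_k}.
\]
The Hessian of the first term has eigenvalues
\[
\frac{4000\,m^2}{(16m+|x|^2)^2}\qquad\text{and}\qquad\frac{4000\,m^2(16m-3|x|^2)}{(16m+|x|^2)^3},
\]
which lie in $[2,16]$ on $\Omega$. The Hessian of the second term equals $-\kappa^{-1}\nabla^2h_k$ on $D_k$. By \eqref{eq:hlow}, it has norm $\lesssim\kappa^3$ on $\Omega\setminus\bigcup U_q$. So we can fix $\kappa$ such that
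\begin{equation}\label{eq:H}
\nabla^2H_k\succeq\Id\ \text{ on }\ \Omega\setminus\textstyle\bigcup_{q\in D_k}U_q,\qquad \nabla^2H_k\preceq-2\,\Id\ \text{ on }D_k .
\end{equation}
With $\kappa$ fixed, $\kappa^2+h_k\gtrsim(1+|x|)^{\deg h_k}$ everywhere. By $(*)$, we get $\|H_k\|_{C^3(\RR^n)}\lesssim1$. Put
\[
W_k=(16m+|x|^2)(\kappa^2+h_k),\qquad A_k=W_k\,(P_k+\eta H_k).
\]
Then (i) holds. The polynomial $A_k$ has the same leading form as $W_kP_k$, which gives (ii).

Let $\phi_k$ be as in (iii). Then $\|\phi_k-P_k\|_{C^2}\lesssim\eta$, so (D1) holds for small $\eta$. Since $P_k$ is convex and $\eta^2<\eta$, (D2) follows from \eqref{eq:H}.

For (D3), let $q\in D_k$, and let $i$ be the block on which $P_k$ depends. Let $\zeta$ be the unit vector in block $i$ in the direction of $q^i$, and let $\zeta'$ be a unit vector in another block. The function $s\mapsto P_k(q+s\zeta)$ vanishes at $0$ and has derivative at least $1$ for $|s|\le\rho$. So for small $\eta$, the function $\phi_k$ has a zero $q'\in U_q$ on this line with $|q'-q|\lesssim\eta$, and $\nabla^2H_k(q')\preceq-\Id$. At $q'$ we have $\partial_\zeta\phi_k\ge1/2$ and $|\partial_{\zeta'}\phi_k|\lesssim\eta$. Hence $\xi=\zeta'+t\zeta$ is orthogonal to $\nabla\phi_k(q')$ for some $|t|\lesssim\eta$. Since $P_k$ is constant in the direction $\zeta'$,
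\[
\nabla^2\phi_k(q')(\xi,\xi)\le t^2\,\nabla^2P_k(q')(\zeta,\zeta)-(\eta-\eta^2)|\xi|^2 .
\]
The first term is $\lesssim\eta^2$, and $|\xi|\ge1$. So the right side is negative for small $\eta$.
\end{proof}

The next proof uses Bertini's theorem in the following form \cite[Th\'eor\`eme 6.3]{Jou}. If a morphism from an irreducible complex variety to $\CC^r$ has image of dimension at least $2$, then the preimage of a general affine hyperplane is irreducible.

\begin{lemma}\label{lem:merge}
In time $B^{O(1)}$ one can compute an absolutely irreducible $f\in\QQ[x]$ of degree $90$ whose real zero set is the union of the sheets of six functions realizing the rule system.
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_6\in\QQ[\tau]$ be the Lagrange polynomials for the nodes $1,\dots,6$. Let $Q=1+|x|^6$, where $|x|^2$ is read as the polynomial $\sum x_\nu^2$. Let $\Pi\subset\CC^n$ be the plane spanned by $w$ and the first unit vector. The first two coordinates $x_1,x_2$ of $\CC^n$ are coordinates on $\Pi$. For $u\in\CC^{10}$ put
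\begin{align*}
G_1&=\sum_{k=1}^6\ell_k(\tau)A_k(x)+u_1+u_2x_1+u_3x_2+u_4\tau+u_5\tau^5,\\
G_2&=Q(x)\prod_{k=1}^6(\tau-k)+u_6+u_7x_1+u_8x_2+u_9\tau+u_{10}\tau^6 .
\end{align*}
Let $f_u=\mathrm{Res}_\tau(G_2,G_1)$, taken with formal degrees $6$ and $5$. It has degree at most $11$ in $u$ and at most $5\cdot6+6\cdot10=90$ in $x$. Its part of degree $90$ in $x$ does not depend on $u$, and $f_0=Q^5A_1\cdots A_6$. By Lemma~\ref{lem:dents}(ii), both $f_u$ and $f_u|_\Pi$ have degree exactly $90$. So $f_u$ is irreducible over $\CC$ whenever $f_u|_\Pi$ is.

\emph{Step 1: $f_u|_\Pi$ is irreducible for some $u$.}
Apply Bertini's theorem to the map $(x_1,x_2,\tau,\tau^5,\sum\ell_kA_k)$ on $\Pi\times\CC$. For general $u_1,\dots,u_5$, the surface $\{G_1=0\}$ is irreducible. Apply the theorem again, on this surface, to the terms of $G_2$. It follows that the curve $\{G_1=G_2=0\}\subset\Pi\times\CC$ is irreducible for a Zariski dense set of $u$.

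The zero set of $f_u|_\Pi$ consists of the projection of this curve and the common zeros of the two leading coefficients in $\tau$. The latter form the fibre over $(-u_5,-u_{10})$ of a polynomial map $\Pi\to\CC^2$, so they are finite in number for general $u$. Hence, for a Zariski dense set of $u$, the polynomial $f_u|_\Pi$ is a power of an irreducible polynomial.

The powers with an exponent $r>1$ dividing $90$ form a Zariski closed subset of the polynomials of degree at most $90$. So it suffices to show that $f_0|_\Pi$ is not a proper power. The functions $A_k/W_k$ satisfy (D1). On the line $x=sw$ we have $P_1=m(s^2-1)$, so $A_1/W_1$ has a zero $s>0$ with $|P_1|\le\eps$. Its derivative there is at least $2ms-3\eps\sqrt m>0$. At this point $P_4<-\eps$ by \eqref{eq:id}, and $P_2,P_3,P_5,P_6>\eps$. So $f_0(sw)$ has a simple zero, as required.

\emph{Step 2: a small such $u$ can be found.}
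Among bivariate polynomials of degree at most $90$, those that are reducible over $\CC$ or have degree below $90$ form the zero set of finitely many integer forms in the coefficients \cite{Noe}. Fix these forms once and for all, and let $d_0$ bound their degrees. Substituting $f_u|_\Pi$ gives polynomials in $u$ of degree at most $11d_0$, and by Step 1 they are not all zero. So one of them is nonzero at a point $u$ of the grid $\theta\cdot\{0,\dots,11d_0\}^{10}$. The grid has constant size, and we find $u$ by trying all its points. Put $f=f_u$. All degrees are bounded, so the computation takes time $B^{O(1)}$.

\emph{Step 3: the real zero set.}
Let $x$ be real. By $(*)$, the coefficients of $G_2/Q-\prod(\tau-k)$, and their derivatives of order at most $2$, are $\lesssim\theta(1+|x|)^{-5}$. Near the fixed polynomial $\prod(\tau-k)$, the roots of a real sextic are real analytic functions of its coefficients. So for small $\theta$, the polynomial $G_2(x,\cdot)$ has six real roots $\tau_k(x)$, which are smooth in $x$, and $\tau_k-k$ satisfies the same estimate. Put $\phi_k=G_1(x,\tau_k(x))/W_k$. Then
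\[
f=(Q+u_{10})^5\prod_{k=1}^6W_k\,\phi_k\qquad\text{on }\RR^n,
\]
so the real zero set of $f$ is $\bigcup\{\phi_k=0\}$. Moreover,
\[
\phi_k-\frac{A_k}{W_k}=\sum_{l=1}^6\big(\ell_l(\tau_k)-\ell_l(k)\big)\frac{A_l}{W_k}+\frac{u_1+u_2x_1+u_3x_2+u_4\tau_k+u_5\tau_k^5}{W_k}.
\]
By $(*)$, the quotients $A_l/W_k$ and their first two derivatives are $\lesssim(1+|x|)^4$. So the right side has $C^2$-norm $\lesssim\theta$. For small $\theta$ this norm is at most $\eta^2$, and Lemma~\ref{lem:dents}(iii) applies.
\end{proof}

\begin{theorem}\label{thm:univ}
From a Horn formula on $Y$ one can compute in polynomial time an absolutely irreducible polynomial $f$ of degree $90$ with the following properties. There is an isomorphism $T\mapsto K_T$ of ordered sets from the models of the formula to $\cK(\VV(f))$, and $0\in\inte(K_T)\subset\Omega$ for every model $T$. From $y\in Y$ one can compute in polynomial time a rational point $p_y\in\Omega$ with $f(p_y)\ne0$ such that $p_y\in K_T$ if and only if $y\in T$.
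\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:rules} and~\ref{lem:merge}. As $f$ is irreducible, $\cK(\VV(f))$ consists of all convex bodies with boundary in $\Sigma$. These are listed in Proposition~\ref{prop:class}. Put $v=(y,e)\in E$ and $p_y=((1+\delta)v,0,0)$. At $p_y$ we have $\phi_1>0$ and $\phi_2,\dots,\phi_6<0$, so the last claim follows from \eqref{eq:KM}.
\end{proof}

For any irreducible hypersurface $X$, the bodies in $\cK(X)$ with $0$ in their interior form a finite family that is closed under intersection. Nothing more can be said about their order.

\begin{corollary}
Every finite nonempty meet-semilattice is isomorphic to $\cK(X)$ for an irreducible hypersurface $X$ of degree $90$ in some dimension.
\end{corollary}

\begin{proof}
Encode the elements in $Y$, with $e$ as the least element. Let $I$ contain $(y,y',y'')$ whenever $y,y'$ have an upper bound and $y''\le y\vee y'$. Let $J$ forbid the unused strings and the pairs without an upper bound. The models are the principal order ideals.
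\end{proof}

\begin{theorem}\label{thm:hard}
Under polynomial-time many-one reductions, \textsc{Boundary} is {\upshape EXPTIME}-hard for absolutely irreducible polynomials of degree $90$, and \textsc{Pruning} is {\upshape EXPTIME}-hard for inputs satisfying {\upshape(i)--(iii)} of Theorem~\ref{thm:A}.
\end{theorem}

The cone in the proof is a homogeneous variant of the surface Xano, which is used in \cite[Example 6.1]{DLYZ}.

\begin{proof}
Let $\mathcal L\in\mathrm{EXPTIME}$, and apply Lemma~\ref{lem:tableau} to a word $\omega$. If we add $(y_-,y_-,y_-)$ to $J$, the formula has a model if and only if $\omega\in\mathcal L$. Theorem~\ref{thm:univ} then gives the first assertion.

For the second, apply Theorem~\ref{thm:univ} to the unchanged formula. We obtain $f$ with $\cK(\VV(f))=\{K\}$, and a point $p=p_{y_+}$ with $f(p)\ne0$. If $\omega\in\mathcal L$, then $p\in\inte(K)$. Otherwise $p\notin K$.

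\emph{Step 1: a body in $\RR^{n+1}$.}
Put
\[
\Phi(x,t)=\sum_{\nu<n}x_\nu^4-(t+x_n)^3(t-x_n),\qquad\psi(x)=(|x|^2-12m)^2+20m .
\]
In the coordinates $u=t+x_n$ and $z=t-x_n$, we have $\Phi=\sum_{\nu<n}x_\nu^4-u^3z$. This is linear in $z$ with coprime coefficients, so $\Phi$ is irreducible. The cone
\[
\Gamma=\big\{u,z\ge0,\ \|(x_1,\dots,x_{n-1})\|_4\le u^{3/4}z^{1/4}\big\}
\]
is closed, convex and pointed. Its slice $t=1$ is compact and contains the ball $|x|\le1/2$. So $\Gamma=\{t\ge\gamma(x)\}$ for a convex function $\gamma$ with $0<\gamma(x)\le2|x|$ for $x\ne0$. A real zero of $\Phi$ has $|x_n|\le|t|$, and it follows that the real zero set of $\Phi$ is $\partial\Gamma\cup-\partial\Gamma$. Since $\Phi$ is an irreducible quartic, $\gamma$ is not affine on any open set.

We have $\nabla^2\psi\preceq(12|x|^2-48m)\,\Id$, so $\psi$ is concave on $\Omega$. Also $\gamma(x-p)\le|x|^2+1+4m<\psi(x)$ for all $x$. Thus
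\begin{equation}\label{eq:three}
-\gamma(p-x)<\gamma(x-p)<\psi(x)\qquad\text{for }x\ne p .
\end{equation}
Define
\begin{align*}
\widehat X&=\VV\big(f(x)\,\Phi(x-p,t)\,(t-\psi(x))\big),\\
\widehat K&=\{(x,t)\mid x\in K,\ \gamma(x-p)\le t\le\psi(x)\}.
\end{align*}
The hypersurface $\widehat X$ has degree $98$ and three irreducible components. The set $\widehat K$ is a convex body with boundary in $\widehat X$, and this boundary meets each component in dimension $n$. So $\partial_a\widehat K=\widehat X$.

\emph{Step 2: uniqueness.}
Let $L\in\cK(\widehat X)$, and let $L'$ be its projection to $\RR^n$. Over $\inte(L')$, the body $L$ is bounded below by a convex function $\alpha$ and above by a concave function $\alpha'>\alpha$. On an open ball in $\inte(L')$ that avoids $\VV(f)$ and $p$, each of $\alpha,\alpha'$ equals one of the three functions in \eqref{eq:three}. The first of these is concave and nowhere affine, so it is not $\alpha$. Hence $\alpha=\gamma(\cdot-p)$ and $\alpha'=\psi$. By continuity, $L=\{x\in L',\ \gamma(x-p)\le t\le\psi(x)\}$.

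Over a point of $\partial L'$, the boundary of $L$ contains a vertical segment whose interior misses the last two components of $\widehat X$. Therefore $\partial L'\subset\VV(f)$. So $L'=K$ and $L=\widehat K$.

\emph{Step 3: the candidate.}
Let $\widehat p=(p,0)$. Near $\widehat p$, the hypersurface $\widehat X$ is a translate of $\VV(\Phi)$, whose singular locus is the $z$-axis. So $\widehat p$ is not a component of any iterated singular locus. Near a point of this axis with $z\ne0$, we have $|\partial_z\Phi|=|u/(3z)|\,|\partial_u\Phi|$, so condition~(a) holds there. Along the ray $x_1=\dots=x_{n-1}=z=0$, $u>0$, the tangent hyperplane is $\{z=0\}$, so condition~(a) fails at the apex. Hence $\widehat p$ is an isolated point of $F_2$.

If $\omega\in\mathcal L$, then $\widehat K$ agrees with $\widehat p+\Gamma$ near $\widehat p$, so $\widehat p$ is a vertex. If $\omega\notin\mathcal L$, then $\widehat p\notin\widehat K$. Move the origin to $(0,18m)\in\inte(\widehat K)$. By Proposition~\ref{prop:sinn}, the hyperplane $\widehat p^{\,*}$ is a component of $\partial_a\widehat K^\dual$ if and only if $\omega\in\mathcal L$.
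\end{proof}

\begin{corollary}\label{cor:time}
The following hold for both problems, even on the inputs of Theorem~\ref{thm:hard}.
\begin{enumerate}[\upshape(i)]
\item For some $c>0$, no deterministic algorithm solves the problem in time $O(2^{N^c})$ on inputs of size $N$.
\item Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, an input cannot be translated in polynomial time into an equivalent prenex sentence over $\RR$ with integer coefficients and a bounded number of quantifier blocks.
\end{enumerate}
\end{corollary}

\begin{proof}
By the time hierarchy theorem, some $\mathcal L\in\mathrm{EXPTIME}$ cannot be decided in time $O(2^{|\omega|})$. The reduction produces inputs of size $|\omega|^{O(1)}$, which gives (i). The sentences in (ii) can be decided in polynomial space, by the parallel algorithm of \cite{Ren}.
\end{proof}

\section{Pruning the Candidates in Exponential Time}\label{sec:alg}

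A hypersurface can bound doubly exponentially many convex bodies (Example~\ref{ex:many}), so we cannot inspect them all. In this section we show that it suffices to inspect the bodies generated by few cells.

Let $X=\VV(f)$, where $f$ is squarefree of degree $d$. For a set $\cC$ of cells of $X(\RR)$, let $K(\cC)$ be the closure of their union. Call $\cC$ \emph{saturated} if, for all $C,C'\in\cC$, it contains every cell that meets $\frac12(C+C')$. Let $\langle\cC\rangle$ be the smallest saturated set containing $\cC$. Let $\mathcal O$ be the set of cells whose closure contains $0$.

\begin{lemma}\label{lem:sat}
The set $K(\cC)$ is convex if and only if $\cC$ is saturated.
\end{lemma}

\begin{proof}
The open set $\frac12(C+C')$ lies in the closure of the union of the cells that meet it. So if $\cC$ is saturated, the closed set $K(\cC)$ is stable under midpoints, and hence convex. The converse holds because a cell that meets $K(\cC)$ belongs to $\cC$.
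\end{proof}

\begin{lemma}\label{lem:few}
If \textsc{Boundary} has a solution, it has one of the form $K(\langle\mathcal G\rangle)$ with $|\mathcal G|\le d$. If \textsc{Pruning} has a solution, it has one of the form $K(\langle\mathcal G\cup\mathcal O\rangle)$ with $|\mathcal G|\le d+1$.
\end{lemma}

\begin{proof}
Let $K$ be a solution. Each irreducible component $X'$ of $X$ meets $\partial K$ in dimension $n-1$. So there is a cell $C\subset K$ with $\dim(X'\cap\partial K\cap\cls C)=n-1$. Let $\mathcal G$ contain one such cell for each component. By Lemma~\ref{lem:sat}, $K'=K(\langle\mathcal G\rangle)$ is a convex body inside $K$. Since $\partial K\cap K'\subset\partial K'\subset X$, we get $\partial_aK'=X$. This remains true if further cells of $K$ are added to $\mathcal G$.

For \textsc{Pruning}, the set $\VV(g)\cap\partial K^\dual$ has dimension $n-1$. Each of its elements $l$ has minimum $-1$ on $K$, and this minimum is attained on the closure of some cell of $K$. One cell serves for a subset of dimension $n-1$. Add it to $\mathcal G$, and put $K'=K(\langle\mathcal G\cup\mathcal O\rangle)\subset K$. Then $0\in\inte(K')$. Every $l$ in that subset has minimum $-1$ on $K'$, so it lies in $\partial(K')^\dual$.
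\end{proof}

\begin{algo}\label{alg:prune}
Decide \textsc{Pruning}.

\noindent\textbf{Input:} A squarefree polynomial $f$ of degree $d\ge1$ and a polynomial $g\ne0$.

\noindent\textbf{Output:} The answer to \textsc{Pruning}.
\begin{enumerate}[1.]
\item Compute quantifier-free descriptions of the cells of $\VV(f)(\RR)$, and find $\mathcal O$.
\item For all cells $C,C',C''$, decide whether $C''$ meets $\frac12(C+C')$.
\item For every nonempty set $\mathcal G$ of at most $d+1$ cells, compute $\cC=\langle\mathcal G\cup\mathcal O\rangle$. For $K=K(\cC)$, test whether
\begin{enumerate}[(a)]
\item $K$ is bounded;
\item no nonzero real polynomial of degree less than $d$ vanishes on $\partial K$;
\item the cone $\RR_{>0}\cdot(\VV(g)\cap\partial K^\dual)$ has nonempty interior.
\end{enumerate}
\item Return ``yes'' if some $\mathcal G$ passes all the tests, and ``no'' otherwise.
\end{enumerate}
To decide \textsc{Boundary}, omit $\mathcal O$ and test (c).
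\end{algo}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:prune} is correct. If $f$ has size at most $N$ and $g$ has size at most $2^N$, it runs in time $2^{N^{O(1)}}$. In particular, both problems lie in {\upshape EXPTIME}.
\end{theorem}

\begin{proof}
If (a) holds, then $K$ is a convex body with $\partial K\subset X$. By Proposition~\ref{prop:sinn}, $\partial_aK$ is defined by a real factor of $f$, so (b) says that $\partial_aK=X$. Test (c) says that $\VV(g)\cap\partial K^\dual$ has dimension $n-1$, that is, $\VV(g)$ contains a component of $\partial_aK^\dual$. Correctness now follows from Lemma~\ref{lem:few}.

For the running time we use two known algorithms. First, quantifier-free descriptions of the connected components of $\{f\ne0\}$ can be computed in time $(2d)^{n^{O(1)}}$ times a polynomial in the bit size \cite[Chapter 16]{BPR}. Second, a sentence with a bounded number of quantifier blocks, $N^{O(1)}$ variables, and length and degrees $2^{N^{O(1)}}$ can be decided in time $2^{N^{O(1)}}$; see \cite{Ren} or \cite[Chapter 14]{BPR}. Every test in the algorithm is such a sentence. In (b), the number of quantified coefficients is at most $N$, because $f$ is given in dense form. Finally, there are $2^{N^{O(1)}}$ cells and $d\le N$, so there are $2^{N^{O(1)}}$ sets $\mathcal G$. Each saturation takes time polynomial in the number of cells.
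\end{proof}

\section{Examples}\label{sec:ex}

We end with two explicit examples. In the first, a point found by condition~(a) does not contribute. In the second, the contributing candidates can be prescribed almost at will.

\subsection{Xano}

\begin{example}
Let $K\subset\RR^3$ be the closure of
\[
\{x^4+(z+1)^3-(y+2)(z+1)^2<0,\quad y<1,\quad z>-1\}.
\]
This is the body of \cite[Example 6.1]{DLYZ}, where the point $p=(0,-2,-1)$ is shown to be a component of $F_2$. The curve $p+(s^3,2s^4,s^4)$, $|s|\le1$, lies in $K$. So every $l$ in the normal cone at $p$ satisfies $l_1s^3+(2l_2+l_3)s^4\ge0$ for both signs of $s$. This forces $l_1=0$. Hence $p$ is not a vertex, and by Proposition~\ref{prop:sinn} the plane $p^*$ is not a component of $\partial_aK^\dual$. The opposite is stated in that example. The main theorem of \cite{DLYZ} is not affected, since it claims only that the list of candidates is complete.
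\end{example}

\subsection{Many Bodies with One Algebraic Boundary}

\begin{example}\label{ex:many}
Let $a,b,\delta,E$ be as in Section~\ref{sec:sheets}. Put $\lambda=1+\delta$ and $h(y)=\sum_j(y_j^2-\lambda^2)^2$. The function
\[
\chi(y)=|y|^2+\sqrt{h(y)}=\max_{|u|\le1}\sum_j\big((1+u_j)y_j^2-\lambda^2u_j\big)
\]
is convex, and $\chi<5m$ on $\{a\le0\}$. For $M\subsetneq E$, let $L_M$ be the closure of $C_0\cup\bigcup_{v\in M}C_v$. It is convex by the Tietze--Nakajima theorem. The convex bodies
\[
\widehat L_M=\{(y,t)\in\RR^{m+1}\mid y\in L_M,\ \chi(y)\le t\le5m\}
\]
all have the algebraic boundary
\[
X=\VV\big(a\cdot b\cdot((t-|y|^2)^2-h)\cdot(t-5m)\big),
\]
which has degree $11$. Indeed, the four factors are irreducible (the third because $h$ is not a square), and each vanishes on an open piece of the boundary.

Take the common interior point $(0,4m)$ as the origin for duality. In the orthant of $v\in E$ we have
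\[
\chi(y)-\chi(\lambda v)\ge2\lambda\langle v,y-\lambda v\rangle+|y-\lambda v| .
\]
So the point $(\lambda v,m\lambda^2)$ is a vertex of $\widehat L_M$ if $v\in M$. If $v\notin M$, it lies outside $\widehat L_M$. Thus any proper subset of these $2^m$ candidates can be made the set of those that contribute. In particular, the single hypersurface $X\subset\CC^{m+1}$ is compatible with at least $2^{2^m}-1$ different algebraic boundaries of the dual body.
\end{example}

\end{document}
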